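# A Short Proof of Uniform Consistency for Non-Crossing Quantile Regression with Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kono (2025) estimates linear quantile regression coefficients under shape restrictions by solving a linear program over polynomials. The main theorem of that paper gives almost sure convergence, uniformly on compact sets of quantile levels in $(0,1)$, however fast or slowly the polynomial degree diverges. Its proof develops a duality theory for the sample and population programs.

We give a short, self-contained proof that uses no duality. On the non-crossing set, the objective of the program equals the integrated check loss plus a constant. Consistency then follows from convexity at each quantile level and Fatou's lemma.

The proof needs finite first moments, a unique population coefficient that is smooth and satisfies the restriction, and a conic restriction that excludes crossing and is strictly feasible. All of these follow from the original hypotheses. The original density condition and two technical conditions on the restriction are not needed.

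## 1 Introduction

Quantile regression curves fitted one level at a time, as in Koenker and Bassett (1978), may cross, and they may violate restrictions that come from economic theory. Kono (2025) addresses both problems by estimating the whole coefficient function $\beta(\cdot)$ from one linear program (LP), in which the restrictions appear as constraints. The unknown function is a polynomial with $J_n$ coefficients per coordinate. Theorem 4.1 of that paper shows that the estimator is strongly consistent, locally uniformly on $(0,1)$. Given its assumptions on the model and the restriction, it asks nothing of the degree except $J_n\to\infty$.

The original proof, which is the only earlier one we know, passes through the dual LP. It establishes strong duality and complementary slackness in the sample and in the population, together with uniqueness for the population problems. It extracts limits of the measures, multipliers and potentials by the theorems of Prokhorov, Banach–Alaoglu and Arzelà–Ascoli. It then identifies the limit through graphical convergence of subdifferentials.

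This paper proves the same theorem from three observations.

1. Under the non-crossing constraint, the LP minimizes the sample check loss integrated over quantile levels (Lemma 3.1).
2. Feasible polynomials approximate $\beta$, so the minimized loss is asymptotically no larger than the population loss of $\beta$ (Lemma 4.2).
3. At a fixed level, no sequence of coefficients does asymptotically better than $\beta(u)$, and a sequence that stays away from $\beta(u)$ does strictly worse (Lemma 4.3).

If the estimator missed $\beta$ at some level, monotonicity would make it miss on a whole interval of levels. By the third observation and Fatou's lemma, its integrated loss would then be too large for the second.

The argument never bounds the estimator, never takes a limit in a function space, and uses a law of large numbers only on bounded subsets of $[0,1]\times\mathbb R^p$. This is why the growth of $J_n$ is irrelevant. Apart from elementary calculus and convexity, the inputs are the strong law of large numbers, the Weierstrass approximation theorem and Fatou's lemma.

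Finally, we record the origins of the ingredients. The LP comes from the optimal transport formulation of Carlier et al. (2016), and its polynomial version appears in Spady and Stouli (2018). Carlier et al. (2017) show that, for a scalar outcome, the transport problem is equivalent to the Koenker–Bassett dual with an added monotonicity constraint. The calculation in Lemma 3.1 is essentially the one used by Yang and Wang (2024, proof of Lemma 2) for composite quantile regression, where only the intercept varies with the level. We do not claim it as new.

The integrated check loss is the criterion of Frumento and Bottai (2016), and Sottile and Frumento (2023) combine it with non-crossing constraints. Shen et al. (2024) and Ando et al. (2026) derive rates for related estimators over growing function classes, with the size of the class controlled. Kono (2025) notes that the Frumento–Bottai estimator has the same limit distribution as the LP estimator, but treats the two criteria as different.

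Lemma 4.3 is the convexity argument of Hjort and Pollard (1993, Lemma 2). The passage from one level to an interval is the device behind Pólya's theorem on convergence of monotone functions. Our contribution is to combine these ideas into a direct proof of Kono's theorem.

### 1.1 Motivating Example

The case of constant coefficients shows why a check loss should appear. A constant $a\in\mathbb R^p$ has the mean-zero antiderivative $(u-1/2)a$. An observation $(x,y)$ then contributes

$$
\max_{u\in[0,1]}\{uy-(u-\tfrac12)x'a\}=\frac y2+\frac{|y-x'a|}{2}
$$

to the objective of the LP. The last term is the check loss of $y-x'a$ averaged over all levels. Lemma 3.1 shows that the same description holds for every non-crossing coefficient function.

## 2 The Model

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Throughout, we assume $\mathbb E|Y|+\mathbb E\|X\|<\infty$, and $\mathcal X$ denotes the support of $X$. For $u\in[0,1]$, the check function is

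$$
\rho_u(e):=e_+-(1-u)e,\qquad e_+:=\max(e,0).
$$

It is nonnegative, convex and 1-Lipschitz in $e$, and affine in $u$. For $a\in\mathbb R^p$, let

$$
R(u,a):=\mathbb E[\rho_u(Y-X'a)],\qquad R_n(u,a):=\frac1n\sum_{i=1}^n\rho_u(Y_i-X_i'a).
$$

For a continuous function $b:(0,1)\to\mathbb R^p$, the integrated losses are

$$
L(b):=\int_0^1R(u,b(u))\,du,\qquad L_n(b):=\int_0^1R_n(u,b(u))\,du.
$$

**Assumption QR.** For each $u\in(0,1)$, the function $R(u,\cdot)$ has exactly one minimizer, denoted by $\beta(u)$.

The conditional quantiles of $Y$ need not be linear in $X$. We use two immediate consequences of Assumption QR. First, $\mathcal X$ spans $\mathbb R^p$: if $v\ne0$ were orthogonal to $\mathcal X$, then $\beta(u)+v$ would be a second minimizer. Second,

$$
0\le R(u,\beta(u))\le R(u,0)\le\mathbb E|Y|. \tag{1}
$$

## 3 Shape-Constrained Estimation

### 3.1 Class of Shape Restrictions

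Fix $k\ge1$. Let $\mathbb B^{(k)}:=(C^k[0,1])^p$, with norm $\sum_{\ell=0}^k\sup_u\|D^\ell b(u)\|$. Let $\mathcal A$ be a continuous linear operator from $\mathbb B^{(k)}$ to a Banach space $\mathbb D$, let $\delta\in\mathbb D$, and let $K\subset\mathbb D$ be a closed convex cone. These define the closed convex set

$$
\mathcal C:=\{b\in\mathbb B^{(k)}\mid \mathcal Ab+\delta\in K\}.
$$

We call $b$ *non-crossing* if $u\mapsto x'b(u)$ is nondecreasing for every $x\in\mathcal X$.

**Assumption NC.** Every $b\in\mathcal C$ is non-crossing.

### 3.2 The Estimator

Let $m^J:=(m_1,\dots,m_J)'$, where $m_j(u):=j^{-1}\{u^j-(j+1)^{-1}\}$. Kono (2025) considers the LP

$$
\begin{aligned}
&\inf_{\psi\in\mathbb R^n,\ \Lambda\in\mathbb R^{p\times J_n}}\ \frac1n\sum_{i=1}^n\psi_i\\
&\text{s.t.}\quad
\begin{cases}
uY_i\le\psi_i+X_i'\Lambda m^{J_n}(u)&\text{for all }u\in[0,1],\ i\le n,\\
\Lambda Dm^{J_n}(\cdot)\in\mathcal C,
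\end{cases}
\end{aligned} \tag{2}
$$

and sets $\hat\beta_n:=\hat\Lambda_nDm^{J_n}$ for any solution $\hat\Lambda_n$.

Since $Dm_j(u)=u^{j-1}$, the function $b=\Lambda Dm^{J_n}$ ranges over the $\mathbb R^p$-valued polynomials of degree less than $J_n$. Let $\mathcal C_n$ be the set of such polynomials that lie in $\mathcal C$. The function $\sigma=\Lambda m^{J_n}$ is the antiderivative of $b$ with $\int_0^1\sigma=0$.

**Lemma 3.1.** *Let $b:[0,1]\to\mathbb R^p$ be continuous and non-crossing, and let $\sigma$ be its antiderivative with $\int_0^1\sigma=0$. For $x\in\mathcal X$ and $y\in\mathbb R$,*

$$
\max_{u\in[0,1]}\{uy-x'\sigma(u)\}=\frac y2+\int_0^1\rho_u(y-x'b(u))\,du. \tag{3}
$$

For a given $\Lambda$, the smallest feasible $\psi_i$ in (2) is the left side of (3) at $(X_i,Y_i)$. Under Assumption NC, the objective therefore reduces almost surely to $L_n(b)+(2n)^{-1}\sum_iY_i$. Hence the estimators produced by (2) are exactly the solutions of

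$$
\hat\beta_n\in\operatorname*{argmin}_{b\in\mathcal C_n}L_n(b). \tag{4}
$$

For completeness, we also verify that the estimator exists.

**Lemma 3.2.** *Suppose that Assumptions QR and NC hold, that $\mathcal C$ contains a polynomial, and that $J_n\to\infty$. Almost surely, (2) has a solution for all large $n$.*

## 4 Asymptotic Properties

### 4.1 Uniform Consistency

We require the restriction to be correct and strictly feasible.

**Assumption SR.** The coefficient $\beta$, extended continuously to $[0,1]$, belongs to $\mathcal C$.

**Assumption IF.** There is $b^\circ\in\mathbb B^{(k)}$ with $\mathcal Ab^\circ+\delta\in\operatorname{Int}K$.

**Theorem 4.1.** *Suppose that Assumptions QR, NC, SR and IF hold and that $J_n\to\infty$. With probability one, (2) has a solution for all large $n$, and for every choice of solutions and every compact $T\subset(0,1)$,*

$$
\lim_{n\to\infty}\sup_{u\in T}\|\hat\beta_n(u)-\beta(u)\|=0.
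$$

This contains Theorem 4.1 of Kono (2025), because the hypotheses there imply ours.

- That paper assumes second moments and the same Assumption QR.
- Its Assumption NC makes $x'Db(u)\ge0$, for $(u,x)\in[0,1]\times\mathcal X$, one component of the restriction. This gives our NC.
- Its Assumption SR says that $\beta\in\mathbb B^{(k)}$ satisfies the other components. Its Assumption QL makes $x'\beta(\cdot)$ increasing, so that $x'D\beta\ge0$. Together they give our SR.
- Its Assumption IF supplies a polynomial $b^\circ$ for each $n$, and any one of them gives our IF.

We do not use its density condition LS, its rank condition FR, or its technical conditions CP and BB. Its bounded-support condition BS is not used either, although in examples boundedness helps to make $\mathcal A$ continuous.

The proof rests on the representation (4) and two lemmas. The first is the only place where Assumption IF enters.

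**Lemma 4.2.** *Under Assumptions QR, SR and IF,*

$$
\inf\{L(b)\mid b\in\mathcal C\text{ is a polynomial}\}\le L(\beta). \tag{5}
$$

The second concerns a single quantile level. The sequence in it is arbitrary: it may depend on the data and may be unbounded.

**Lemma 4.3.** *Under Assumption QR, there is an event of probability one on which the following statements hold.*

*(i) $R_n\to R$ uniformly on bounded subsets of $[0,1]\times\mathbb R^p$.*

*(ii) For every $u\in(0,1)$ and all vectors $a_n\in\mathbb R^p$, indexed by any subsequence of the integers,*

$$
\liminf_n R_n(u,a_n)\ge R(u,\beta(u)).
$$

*The inequality is strict if $\liminf_n\|a_n-\beta(u)\|>0$.*

### 4.2 Coefficients That Are Not Smooth

Assumption SR forces $\beta$ to be bounded. It therefore excludes the Gaussian design DGP1 of Kono (2025), where $\beta(u)=\alpha+\gamma\Phi^{-1}(u)$. Our proof uses Assumptions SR and IF only to obtain (5) and the continuity of $\beta$. For restrictions that act level by level, (5) holds without either assumption.

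**Proposition 4.4.** *Let $G\subset\mathbb R^p$ be closed and convex, and in (2) take*

$$
\mathcal C=\{b\in\mathbb B^{(k)}\mid b\text{ is non-crossing and }b(u)\in G\text{ for all }u\}.
$$

*Suppose that Assumption QR holds, that $\beta:(0,1)\to G$ is continuous and non-crossing, and that $J_n\to\infty$. Then the conclusion of Theorem 4.1 holds.*

The choice $G=\mathbb R^p$ imposes non-crossing alone and covers the Gaussian design. Other choices add outcome bounds, monotonicity in covariates or convexity in covariates, which are Examples 2–4 of Kono (2025). Monotonicity of an auction bidding strategy involves derivatives in $u$, so it falls under Theorem 4.1 and not under this proposition.

## 5 Concluding Remarks

Once crossing is excluded, the LP estimator is a constrained minimizer of the integrated check loss. Its consistency reduces to convexity in the coefficient and monotonicity in the quantile level, and neither property depends on the degree of the polynomial. The argument is qualitative. It gives no rate and no uniformity up to the endpoints of $(0,1)$, and we have not revisited the separate asymptotic normality result of Kono (2025).

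## A Proofs

### A.1 Proof of Lemma 3.1

Let $g(u):=uy-x'\sigma(u)$ and $r(u):=Dg(u)=y-x'b(u)$. Since $r$ is nonincreasing, $g$ rises while $r$ is positive and never rises afterwards. Thus

$$
\max_{[0,1]}g=g(0)+\int_0^1r(u)_+\,du.
$$

Since $\int_0^1\sigma=0$, integration by parts gives

$$
\frac y2=\int_0^1g(u)\,du=g(0)+\int_0^1(1-u)r(u)\,du.
$$

Subtracting the second display from the first yields (3). $\square$

### A.2 Proof of Lemma 3.2

Choose a basis of $\mathbb R^p$ from $\mathcal X$, and neighborhoods of its members so small that picking one point from each always gives a basis. Each neighborhood has positive probability. Hence, almost surely, $X_1,\dots,X_n$ span $\mathbb R^p$ for large $n$. In that case

$$
N(b):=\frac1n\sum_{i=1}^n\int_0^1\min(u,1-u)\,|X_i'b(u)|\,du
$$

is a norm on polynomials, and $L_n(b)\ge N(b)-n^{-1}\sum_i|Y_i|$. For large $n$, the set $\mathcal C_n$ is a nonempty closed subset of a finite-dimensional space. The continuous, coercive function $L_n$ attains its minimum there, and (4) gives the claim. $\square$

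### A.3 Proof of Lemma 4.2

For $t\in(0,1]$, let $b_t:=(1-t)\beta+tb^\circ$. By convexity of $K$,

$$
\mathcal Ab_t+\delta=(1-t)(\mathcal A\beta+\delta)+t(\mathcal Ab^\circ+\delta)\in\operatorname{Int}K.
$$

Since $\mathcal A$ is continuous, $b_t$ is an interior point of $\mathcal C$. Polynomials are dense in $\mathbb B^{(k)}$, as one sees by applying the Weierstrass theorem to the $k$-th derivative and integrating $k$ times. So $\mathcal C$ contains polynomials arbitrarily close to $b_t$ and, letting $t\downarrow0$, arbitrarily close to $\beta$. The bound $|L(b)-L(\beta)|\le\mathbb E\|X\|\sup_u\|b(u)-\beta(u)\|$ gives (5). $\square$

### A.4 Proof of Lemma 4.3

(i) By the strong law, almost surely $n^{-1}\sum_i\|X_i\|\to\mathbb E\|X\|$ and $R_n(u,a)\to R(u,a)$ for all $(u,a)\in\{0,1\}\times\mathbb Q^p$. On this event, $R$ and the $R_n$ are Lipschitz in $a$ with a common constant, and they are affine in $u$. Statement (i) follows.

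(ii) Fix $u$ and suppress it from the notation. Let $B$ be the closed ball of radius $r>0$ about $\beta$, and let $S$ be its boundary. By (i), Assumption QR and the continuity of $R$,

$$
e_n:=\sup_B|R_n-R|\to0,\qquad c:=\min_SR-R(\beta)>0.
$$

Take $n$ so large that $2e_n<c$. If $a\in B$, then $R_n(a)\ge R(\beta)-e_n$. If $a\notin B$, the segment from $\beta$ to $a$ meets $S$ at a point $s$, and

$$
R_n(s)\ge R(\beta)+c-e_n>R_n(\beta).
$$

Convexity of $R_n$ then gives $R_n(a)\ge R_n(s)\ge R(\beta)+c-e_n$. The two cases together prove the weak inequality. For the strict one, choose $r<\liminf_n\|a_n-\beta\|$, so that $a_n\notin B$ eventually. $\square$

### A.5 Proof of Theorem 4.1

By (1) and (5), $L(\beta)$ is finite and $\mathcal C$ contains a polynomial, so Lemma 3.2 gives existence. Fix a sample path on which (4) and the conclusions of Lemmas 3.2 and 4.3 hold, and fix any choice of solutions. The rest of the argument is deterministic.

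Each polynomial $b\in\mathcal C$ lies in $\mathcal C_n$ for large $n$. By (4) and Lemma 4.3(i), we then have $L_n(\hat\beta_n)\le L_n(b)\to L(b)$. Hence (5) implies

$$
\limsup_nL_n(\hat\beta_n)\le L(\beta). \tag{6}
$$

Suppose that uniform convergence fails on a compact $T\subset(0,1)$. Since $\mathcal X$ contains a basis of $\mathbb R^p$, there is $x\in\mathcal X$ for which $x'\hat\beta_n$ does not converge to $x'\beta$ uniformly on $T$. Pass to a subsequence along which, for some $\eta>0$ and some $u_n\to u_0\in T$, the errors $x'\hat\beta_n(u_n)-x'\beta(u_n)$ are all at least $2\eta$ or all at most $-2\eta$.

In the first case, Assumption NC and the continuity of $\beta$ give, for every $u>u_0$ sufficiently close to $u_0$,

$$
\liminf_nx'\hat\beta_n(u)\ge\liminf_nx'\hat\beta_n(u_n)\ge x'\beta(u_0)+2\eta\ge x'\beta(u)+\eta.
$$

In the second case, the same reasoning gives $\limsup_nx'\hat\beta_n(u)\le x'\beta(u)-\eta$ for every $u<u_0$ sufficiently close to $u_0$. In either case, $\liminf_n\|\hat\beta_n(u)-\beta(u)\|>0$ for all $u$ in a nonempty open interval.

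By Lemma 4.3(ii), $\liminf_nR_n(u,\hat\beta_n(u))\ge R(u,\beta(u))$ for all $u\in(0,1)$, with strict inequality on that interval. Since $R_n\ge0$ and $L(\beta)<\infty$, Fatou's lemma yields, along the subsequence,

$$
\liminf_nL_n(\hat\beta_n)\ge\int_0^1\liminf_nR_n(u,\hat\beta_n(u))\,du>L(\beta).
$$

This contradicts (6). $\square$

### A.6 Proof of Proposition 4.4

The set $\mathcal C$ is closed and satisfies Assumption NC, and $\beta$ is continuous on $(0,1)$. Beyond these facts, Assumption QR and $J_n\to\infty$, the proof of Theorem 4.1 uses only (5). It remains to verify (5).

For $\tau\in(0,1/2)$, let $u_\tau$ be the point of $[\tau,1-\tau]$ nearest to $u$, and put $\beta_\tau(u):=\beta(u_\tau)$. This function is continuous on $[0,1]$, non-crossing and $G$-valued. Since $u\le2u_\tau$ and $1-u\le2(1-u_\tau)$, we have $\rho_u\le2\rho_{u_\tau}$. By (1), $R(u,\beta_\tau(u))\le2\mathbb E|Y|$. As $\beta_\tau=\beta$ on $[\tau,1-\tau]$,

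$$
L(\beta_\tau)\le L(\beta)+4\tau\,\mathbb E|Y|.
$$

We now use the classical shape-preserving approximation by Bernstein polynomials (Lorentz, 1953). With $w_{N,j}(u):=\binom Nju^j(1-u)^{N-j}$, let

$$
b_N(u):=\sum_{j=0}^N\beta_\tau(j/N)\,w_{N,j}(u).
$$

Each value of $b_N$ is a convex combination of points of $G$. Moreover, for $x\in\mathcal X$,

$$
x'Db_N(u)=N\sum_{j=0}^{N-1}x'\{\beta_\tau((j+1)/N)-\beta_\tau(j/N)\}\,w_{N-1,j}(u)\ge0.
$$

Thus $b_N\in\mathcal C$. The Bernstein polynomials of a continuous function on $[0,1]$ converge to it uniformly, so $L(b_N)\to L(\beta_\tau)$. Letting $\tau\downarrow0$ proves (5). $\square$
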